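# Lexicographic convergence of the nonlinear rescaling–augmented Lagrangian method for inconsistent convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine what the nonlinear rescaling–augmented Lagrangian method, with exact minimization and a fixed scaling parameter, computes when the constraints are inconsistent. We consider convex problems with real analytic data that are not all constant along a common direction, and transformations defined on the whole real line. We prove that every bounded primal sequence converges. Its limit minimizes first the sorted violations of the inequalities in the lexicographic order, then the Euclidean residual of the equations, and then the objective. The limit does not depend on the transformation, the scaling parameter or the initial multipliers. Boundedness is automatic for linear programs, strictly convex quadratic programs and supercoercive data. Analyticity cannot be replaced by infinite differentiability.

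**Keywords** Nonlinear rescaling · Augmented Lagrangian · Multipliers method · Infeasibility · Lexicographic minimax

## 1 Introduction

The nonlinear rescaling–augmented Lagrangian (NRAL) method is the multipliers method on which Griva and Polyak [9] build their exterior-point method (see also [8]). It updates the multipliers of the inequalities by multiplication and those of the equations by addition. Under the second-order optimality conditions assumed in [9], this difference has no effect on the limit. We ask what happens when the constraints are inconsistent, so that the method has to give some of them up.

We show that the method follows a strict order of priorities. It minimizes the largest violation of the inequalities, then the second largest, and so on. It turns to the equations only after that, and to the objective last. For convex analytic problems (assumptions A1 and A2 below), every bounded primal sequence converges, without averaging, to a single point that respects these priorities. No constraint qualification, strict complementarity or second-order condition is needed.

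For the quadratic augmented Lagrangian, the inconsistent case was studied by Chiche and Gilbert [4], Dai and Zhang [7], and Andrews, Carpentier and Taylor [2]. That method minimizes the Euclidean norm of all the violations together, and priorities have to be imposed by an additional mechanism [19]. Its analysis rests on the Euclidean proximal point method and does not apply to a multiplicative update.

The general convex theory of nonlinear rescaling [12,17] assumes consistency and describes averages of the primal iterates. The closest result for the iterates themselves is due to Powell [13], who proved that on a solvable linear program the modified barrier method converges to a Chebyshev center of the solution set. Similar centers are the limits of exponential penalty trajectories [1,5]. The lexicographic order that we use is the one that defines the nucleolus [16].

The main difficulty is that the multipliers can diverge on several exponential and subexponential scales, whose order may keep changing. A constraint with a negligible multiplier can then be violated without affecting the dual value. We therefore find a monotone quantity on each scale and argue by induction over the scales. Two devices come from the theory of chain recurrence [3,6]: the use of finitely many critical values in Lemma 4, and the exit-time argument in Lemma 6.

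Section 2 states the problem and defines its lexicographic solution. In Sect. 3 we describe the method and identify its only possible limit. Section 4 contains auxiliary lemmas, and in Sect. 5 we prove convergence. We close with some consequences and open questions.

## 2 Statement of the problem and basic assumptions

We consider the problem

$$\min\{f(x) : c_i(x)\ge 0,\ i=1,\dots,p;\quad g_j(x)=0,\ j=1,\dots,q\},$$

whose feasible set may be empty. The norm $|\cdot|$ is Euclidean, and $P_W$ is the orthogonal projector onto a subspace $W$. For a function or map $\varphi$ on $\mathbb R^n$, let $N(\varphi)$ be the subspace of all $d$ such that $\varphi(x+td)=\varphi(x)$ for all $x$ and $t$. We make two assumptions.

**A1.** The functions $f,-c_1,\dots,-c_p$ are convex and real analytic on $\mathbb R^n$, and $g$ is affine.

**A2.** $N(f)\cap N(c)\cap N(g)=\{0\}$.

Assumption A2 only removes variables on which the problem does not depend. We write

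$$u=-c,\qquad h=-g,\qquad A=\nabla h .$$

Let $u^{\downarrow}(x)$ be the vector $u(x)$ sorted in nonincreasing order, and let $u^{\downarrow}_+(x)$ be its positive part. A *lexicographic solution* is a point that minimizes

$$\Theta(x)=\big(u^{\downarrow}_+(x),\ |g(x)|,\ f(x),\ u^{\downarrow}(x)\big) \tag{1}$$

over $\mathbb R^n$ in the lexicographic order. The last block breaks ties in favor of large slacks. If the constraints are consistent, a lexicographic solution is an ordinary solution.

The next lemma is a form of Rockafellar's faithful convexity [15].

**Lemma 1** *Let $\varphi$ be convex and analytic on $\mathbb R^n$, let $\varphi(z)\le\varphi(x)$, and let $0<\theta<1$. Then either $z-x\in N(\varphi)$ or $\varphi(x+\theta(z-x))<\varphi(x)$.*

*Proof* If the strict inequality fails, then $\varphi$ attains its maximum over $[x,z]$ at an interior point. It is therefore constant on the segment and, by analyticity, on the line through it. A finite convex function that is constant on a line is constant on each parallel line [14, Sect. 8]. □

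## 3 Nonlinear rescaling–augmented Lagrangian multipliers method

Let $\Psi$ be the class of functions $\psi\in C^2(\mathbb R)$ with $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$ and $\psi''<0$. It contains the exponential and log-sigmoid transformations and the quadratically extrapolated modified barriers. The decay conditions of [9] are not needed.

We fix $\psi\in\Psi$ and $k>0$ and put

$$\mathcal L_k(x,\lambda,v)=f(x)-k^{-1}\sum_{i=1}^p\lambda_i\psi(kc_i(x))-\langle v,g(x)\rangle+\frac k2|g(x)|^2 .$$

An *NRAL sequence* starts from any $\lambda^0\in\mathbb R^p_{++}$ and $v^0\in\mathbb R^q$ and satisfies, for all $s\ge1$,

$$x^s\in\operatorname{Argmin}_x\mathcal L_k(x,\lambda^{s-1},v^{s-1}),\qquad \lambda_i^s=\lambda_i^{s-1}\psi'(kc_i(x^s)),\qquad v^s=v^{s-1}-kg(x^s). \tag{2}$$

The function $w(t)=\psi'(-kt)$ is positive and strictly increasing, and $w(0)=1$. The updates take the form

$$\lambda_i^s=\lambda_i^{s-1}w(u_i(x^s)),\qquad v^s=v^{s-1}+kh(x^s). \tag{3}$$

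By the optimality condition in (2), the point $x^s$ minimizes the convex Lagrangian $f+\langle\lambda^s,u\rangle+\langle v^s,h\rangle$. Hence, for every $d$,

$$0\le f(x^s+d)-f(x^s)+\sum_i\lambda_i^s\,[u_i(x^s+d)-u_i(x^s)]+\langle v^s,Ad\rangle. \tag{4}$$

We use (4) along subsequences $x^s\to x$, with $d=\theta(z-x)$ and $0<\theta<1$. Call the $i$th term *favorable* if $u_i(z)\le u_i(x)$. By Lemma 1, either $z-x\in N(u_i)$ and the bracket in this term vanishes, or the bracket has a negative limit. This gives two rules.

**R1.** For large $s$, favorable terms may be deleted from (4).

**R2.** Suppose that the $i$th term is favorable and that, after some favorable terms including this one are deleted, the rest of (4) is $o(\lambda_i^s)$. Then $z-x\in N(u_i)$.

After applying R1 and passing to the limit in $s$, we let $\theta\to1$.

**Lemma 2** *The primal sequence $x^s$ is bounded in each of the following cases:*

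1. *$c$ is affine and $f$ is linear;*
2. *$c$ is affine and $f$ is a strictly convex quadratic;*
3. *$f$ and all $u_i$ are supercoercive, that is, they grow faster than $|x|$.*

*Proof* In the first two cases let $\chi=(u,h)$ and $M=\nabla\chi$. Subtracting consecutive optimality conditions gives

$$\nabla^2f\,(x^s-x^{s-1})+M^TD_s\chi(x^s)=0,\qquad s\ge2,$$

where $D_s$ is a positive diagonal matrix.

In case 1, $\nabla f$ lies in the range of $M^T$, so $\ker M=\{0\}$ by A2. Suppose that $|x^s|\to\infty$ and $x^s/|x^s|\to d$ along a subsequence. Then $\chi_i(x^s)$ eventually has the sign of $(Md)_i$ whenever $(Md)_i\ne0$. Thus $\langle Md,D_s\chi(x^s)\rangle>0$, a contradiction.

In case 2 we use the norm $\|\cdot\|$ defined by $\nabla^2f$. The point $x^s$ minimizes $\|x-x^{s-1}\|^2+\sum_i(D_s)_{ii}\chi_i(x)^2$. As one weight runs from $0$ to $\infty$, the minimizer moves along a segment. Repeating this for each weight shows that $x^s$ is a convex combination of projections of $x^{s-1}$ onto nonempty sets of the form $\{x:\chi_i(x)=0,\ i\in F\}$.

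Meshulam [11] proved that every sequence of successive projections onto members of a finite family of affine subspaces is bounded. The set of all points reachable from $x^1$ by such projections is then bounded too. Otherwise, by nonexpansiveness, the reachable set would be unbounded from every starting point, and finite sequences could be joined into an unbounded one. The convex hull of this set contains every $x^s$.

In case 3 we replace $h$ and $v^s$ by their projections onto the range of $A$ and choose $z$ with $h(z)=0$. Put

$$n_s=1+\sum_i\lambda_i^s,\qquad \varphi_s=(f+\langle\lambda^s,u\rangle)/n_s .$$

Outside a fixed ball, all $u_i$ are positive and $\varphi_s>\varphi_s(z)$. If $x^s$ lies in this ball, the optimality condition bounds $|v^s|/n_s$. If it lies outside, then $n_s\ge n_{s-1}$ and $\langle v^s,h(x^s)\rangle<0$, so $|v^s|\le|v^{s-1}|$. Hence $|v^s|/n_s$ is bounded. The inequality $\varphi_s(x^s)\le\varphi_s(z)+|h(x^s)||v^s|/n_s$ now bounds $x^s$. □

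We identify the limit level by level, as in Kohlberg's criterion for the nucleolus [10].

**Lemma 3** *If $x^s\to x$, then $x$ is the unique lexicographic solution, and*

$$(\lambda_i^s)^{1/s}\to\psi'(kc_i(x)),\qquad v^s/s\to-kg(x). \tag{5}$$

*Proof* The limits (5) follow from (3). Let $\Theta(z)\le\Theta(x)$ lexicographically. We show that $z=x$.

Take the positive values $a$ among the $u_i(x)$ in decreasing order. Suppose that $z-x\in N(u_i)$ whenever $u_i(x)>a$. The lexicographic inequality then gives $u_i(z)\le a$ for all other $i$, so the terms with $u_i(x)=a$ are favorable. By (5), their multipliers are exponentially larger than the remaining nonzero terms of (4). By R2, $z-x\in N(u_i)$ for these indices as well.

It follows that $u_i(z)\le0$ whenever $u_i(x)\le0$, and the first blocks of $\Theta(z)$ and $\Theta(x)$ agree. The terms with $u_i(x)\ge0$ are favorable, and the other $\lambda_i^s$ tend to zero. Thus

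$$0\le f(x^s+d)-f(x^s)+\langle v^s,Ad\rangle+o(1).$$

If $Ad\ne0$, then $|h(z)|\le|h(x)|$ gives $\langle h(x),Ad\rangle<0$, and the right side tends to $-\infty$. Hence $Ad=0$ and $f(z)\le f(x)$. Lemma 1 and the same inequality give $z-x\in N(f)$.

The terms of (4) that contain $f$ and $v^s$ now vanish. We can therefore continue the first argument through the levels $a\le0$, using the last block of (1). We obtain $z-x\in N(c)$, and A2 gives $z=x$. □

## 4 Auxiliary lemmas

In this section and the next, the sequence $x^s$ lies in a closed ball $K$. Let $\Omega$ be its set of limit points, $E$ the affine hull of $\Omega$, and $V=E-E$. Our aim is to prove that $V=\{0\}$.

We need (4) only for $d\in V$. We therefore discard the inequalities with $V\subset N(u_i)$ and denote the remaining index set by $I$. We also replace $h$ and $v^s$ by their projections onto $W_0=AV$. This preserves (3), and it preserves (4) for $d\in V$.

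For $F\subset I$ and a subspace $W\subset W_0$, put

$$V_F=V\cap\bigcap_{i\in F}N(u_i),\qquad E_W=\{z\in E:h(z)\in W\}.$$

The optimality condition in the directions of $V_F$ gives

$$|P_{AV_F}v^s|\le C\Big(1+\sum_{i\in I\setminus F}\lambda_i^s\Big). \tag{6}$$

We pass to further subsequences without comment, so that the bounded quantities under discussion converge and ratios of positive quantities converge in $[0,\infty]$.

**Lemma 4** *Let $a_s$ be a bounded real sequence and $\mathcal C$ a finite set. Let $\kappa_s\in(0,\infty]$ satisfy $\kappa_{s-1}/C\le\kappa_s\le C\kappa_{s-1}$. Suppose that whenever $\kappa_s\to\infty$, $a_{s-1}\to a'$ and $a_s\to a''$ along a subsequence, either $a'<a''$ or $a'=a''\in\mathcal C$.*

1. *If $\kappa_s\to\infty$, then $a_s$ converges.*
2. *Suppose that $\kappa_s\not\to\infty$, and that $a_s\to a$ along every subsequence on which $\kappa_s$ stays in a compact subset of $(0,\infty)$. Then $a_s\to a$ along every subsequence on which $\kappa_s\to\infty$.*

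*Proof* For $b\notin\mathcal C$ there is $M$ such that $a_{s-1}\ge b\ge a_s$ is impossible when $s\ge M$ and $\kappa_s\ge M$. Otherwise we would obtain $a'=a''=b$. This proves part 1.

For part 2, take $b'<a<b''$ outside $\mathcal C$ and a common $M>\liminf\kappa_s$. The set $\{s:\kappa_s\ge M\}$ consists of finite intervals, and $M\le\kappa_s\le CM$ at their endpoints. For all but finitely many of these intervals, $a_s\in(b',b'')$ at both endpoints. Neither level can be crossed downward, so $a_s\in(b',b'')$ on the whole interval. □

The next lemma concerns two-sided sequences, which will arise as limits of shifts of the NRAL sequence.

**Lemma 5** *Let $\varphi$ be continuous and $e$ affine. Let $(x_j,\mu_j,\eta_j)$, $j\in\mathbb Z$, have $x_j$ bounded and $\mu_j\in\mathbb R^I_+$. Put $L_j=\varphi+\langle\mu_j,u\rangle+\langle\eta_j,e\rangle$ and suppose that, for all $j$ and $j'$,*

$$\mu_{j,i}=\mu_{j-1,i}w(u_i(x_j)),\qquad \eta_j=\eta_{j-1}+ke(x_j),\qquad d_j:=L_j(x_j)\le L_j(x_{j'}). \tag{7}$$

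*Suppose also that $\mu_{j,i}u_i(x)$ and $\langle\eta_j,e(x)\rangle$ are bounded along every subsequence on which $x_j\to x$. Put*

$$r_j=|e(x_j)|+\sum_i\min\{1,\mu_{j,i}\}|u_i(x_j)| .$$

*Then $d_j$ is nondecreasing, $d_j=d_{j-1}$ implies $r_j=0$, and $r_j\to0$ as $|j|\to\infty$. Moreover, for every $j$,*

$$\liminf_{j'\to-\infty}\varphi(x_{j'})\le d_j\le\liminf_{j'\to+\infty}\varphi(x_{j'}). \tag{8}$$

*Proof* From $d_{j-1}\le L_{j-1}(x_j)$ we get

$$d_j-d_{j-1}\ge k|e(x_j)|^2+\sum_i\mu_{j,i}\Big(1-\frac1{w(u_i(x_j))}\Big)u_i(x_j).$$

Every term on the right is nonnegative, which proves the first two assertions. The same inequality shows that the third follows from (8).

Let $x_j\to x$ along a subsequence with $j\to+\infty$. We have $d_j\le L_j(x)$, and $L_j(x)$ is bounded along this subsequence. So $d_j$ is bounded above, and $r_j\to0$ as $j\to+\infty$. Then $L_j(x)\to\varphi(x)$ along the subsequence, which proves the upper bound in (8).

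It suffices to prove the lower bound for $j=0$. By the boundedness hypothesis, $u_i(x_j)\to0$ whenever $\mu_{j,i}\to\infty$, and $|\eta_j|-|\eta_{j-1}|\to0$ whenever $|\eta_j|\to\infty$. Therefore $\mu_j$ and $d_j$ grow subexponentially in $|j|$, and $\eta_j=o(|j|)$.

Let $\varepsilon>0$ and $\omega=w(-\varepsilon)<1$. The number $\mu_{j,i}-\omega\mu_{j-1,i}$ is zero or has the sign of $u_i(x_j)+\varepsilon$. Hence

$$d_j-\omega d_{j-1}\ge(1-\omega)\varphi(x_j)-\varepsilon\sum_i(\mu_{j,i}-\omega\mu_{j-1,i})+\langle\eta_j-\omega\eta_{j-1},e(x_j)\rangle .$$

Put $e_T=e(x_{-T})$ and $G_T=e_0+\dots+e_{T-1}$, so that $G_T=o(T)$. We take $j=-T$, multiply by $\omega^T$ and sum over $T\ge0$. This gives

$$d_0\ge(1-\omega)\sum_T\omega^T\varphi(x_{-T})-\varepsilon\sum_i\mu_{0,i}+(1-\omega)\sum_T\omega^T\langle\eta_0,e_T\rangle+kS(\omega), \tag{9}$$

where

$$\begin{aligned}S(\omega)&=\sum_{T\ge0}\omega^T\big(\omega|e_T|^2-(1-\omega)\langle G_T,e_T\rangle\big)\\&=\frac{1+\omega}2\sum_{T\ge0}\omega^T|e_T|^2-\frac{(1-\omega)^2}2\sum_{T\ge1}\omega^{T-1}|G_T|^2 .\end{aligned}$$

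The second and third terms on the right of (9) tend to zero as $\varepsilon\to0$. By the Cauchy–Schwarz inequality, $|e_T|^2\ge|G_{T+1}|^2/(T+1)-|G_T|^2/T$, where the last term is omitted for $T=0$. Substitution yields

$$S(\omega)\ge-\omega\Phi'(\omega),\qquad \Phi(\omega)=\frac{(1-\omega)^2}2\sum_{T\ge1}\omega^{T-1}\frac{|G_T|^2}T .$$

We have $\Phi\ge0$, and $\Phi(\omega)\to0$ as $\omega\to1$ because $G_T=o(T)$. So $\Phi'\le0$ along some sequence $\omega\to1$. Passing to the limit in (9) along this sequence completes the proof. □

We apply Lemma 5 in two settings, which we call *frames*. A frame specifies an affine set $E'$, functions $\varphi$ and $e$, scales $\rho_l$, and a class of *admissible* sequences of iteration numbers $t_l\to\infty$. Such a sequence need only be defined for infinitely many $l$.

* In the frame of the *first kind*, $E'=E$, $\varphi=f$, $e=h$ and $\rho_l=1$. Every sequence $t_l\to\infty$ is admissible.
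* In a frame of the *second kind*, $\rho_l\to\infty$ and $P_Wv^{t_l^0}/\rho_l\to\zeta$ for some subspace $W$ and some sequence $t_l^0$. We take $E'=E_W$, $\varphi=\langle\zeta,h\rangle$ and $e=0$. The admissible sequences are those with $t_l=t_l^0+o(\rho_l)$.

A frame is *regular* if, along every admissible sequence with $x^{t_l}\to x$, we have $x\in E'$ and the numbers $\lambda_i^{t_l}u_i(x)/\rho_l$ and $\langle v^{t_l},e(x)\rangle$ are bounded. Put

$$r_l(t)=|e(x^t)|+\sum_{i\in I}\min\{1,\lambda_i^t/\rho_l\}|u_i(x^t)|,$$

$$X_F=\{z\in E':e(z)=0,\ u_i(z)\le0,\ i\in F\}.$$

An admissible sequence is *quiet* if $r_l(t_l)\to0$. Its *value* is $\lim\varphi(x^{t_l})$, and its *support* is $\{i:\lim\lambda_i^{t_l}/\rho_l>0\}$. By (3), the sequences $t_l$ and $t_l+1$ have the same support.

**Lemma 6** *In a regular frame the following statements hold.*

1. *If a quiet sequence has support $F$ and $x^{t_l}\to x$, then $u_i(x)=0$ for $i\in F$, and $x$ minimizes $\varphi$ over $X_F$. In particular, quiet sequences have finitely many values.*
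2. *If $t_l$ is admissible and $T_l\to\infty$, then $\min_{0\le j\le T_l}r_l(t_l+j)\to0$.*
3. *If $t_l'\le t_l''$ are quiet with values $b'$ and $b''$, then $b'\le b''$. If $b'=b''$, then every sequence between them is quiet with this value.*

*Proof* For part 1, take $z\in X_F$, delete the terms with $i\in F$ from (4) by R1, and divide by $\rho_l$.

To an admissible sequence $t_l$ we now attach a two-sided sequence. By diagonal selection, let $x_j=\lim x^{t_l+j}$ and $\mu_{j,i}=\lim\lambda_i^{t_l+j}/\rho_l$ for all $j$. The set of indices $i$ with an infinite limit does not depend on $j$. For these indices regularity gives $u_i(x_j)=0$, and we reset $\mu_{j,i}=0$. Let $Y$ be the span of all $e(x_j)$. Regularity bounds $P_Yv^{t_l+j}$ for each $j$, so we may put $\eta_j=\lim P_Yv^{t_l+j}$. Then (7) follows from (3), (4) and R1, and $r_j=\lim r_l(t_l+j)$.

For any integers $j_1,j_2,\dots$, we can choose $l_m$ so large that $t_{l_m}+j_m$ is admissible and its data are within $1/m$ of the corresponding finite limits. Thus regularity implies the boundedness hypothesis of Lemma 5, and that lemma gives part 2. The same selection shows that the limit points of $\varphi(x_j)$ as $|j|\to\infty$ are values of quiet sequences.

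For part 3, let $b$ be the largest value of a quiet sequence $t_l\in[t_l',t_l'']$. Take such a sequence, with $t_l=t_l'$ if $b=b'$. It suffices to show that

$$r_l(t)+|\varphi(x^t)-b|\to0\quad\text{uniformly for } t\in[t_l,t_l''].$$

Suppose not. Then there is $\varepsilon>0$, smaller than the distance between any two distinct values, such that for infinitely many $l$ the left side first exceeds $\varepsilon$ at some $\hat t_l\in(t_l,t_l'']$. Consider the two-sided sequence attached to $\hat t_l$. Note that $r_j=0$ implies $d_j=\varphi(x_j)$.

If $\hat t_l-t_l$ is bounded, then $d_j=b$ for some $j<0$. Otherwise $|\varphi(x_j)-b|\le\varepsilon$ for all $j<0$, so $\varphi(x_j)\to b$ as $j\to-\infty$. In both cases $d_{-1}\ge b$.

If $t_l''-\hat t_l$ is bounded, then $d_j=b''\le b$ for some $j\ge0$. Otherwise the limit points of $\varphi(x_j)$ as $j\to+\infty$ are at most $b$, by the choice of $b$. In both cases $d_0\le b$.

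Hence $d_{-1}=d_0=b$. This gives $r_0=0$ and $\varphi(x_0)=b$, contrary to the choice of $\hat t_l$. □

## 5 Convergence of the primal sequence

The main task is to prove that the frame of the first kind is regular. We begin by separating the scales of $v^s$.

A *gauge* is a positive sequence $m_s\to\infty$ with $m_s-m_{s-1}\to0$. Given finitely many quantities that tend to infinity along a subsequence, there is a gauge that is negligible against all of them along a further subsequence $s_l$. It is enough to take $s_l$ sparse, put $m_{s_l}=l$ and interpolate linearly.

Fix a gauge, and choose $\delta>0$ so that all increments of $(m_s,v^s)$ have norm at most $1/(20\delta)$. Let $\mathcal W$ be the finite family of all sums of the subspaces $AV_F$. It includes $\{0\}$ and $W_0$. For $W\in\mathcal W$ put

$$R_s^W=\sqrt{m_s^2+|P_Wv^s|^2},\qquad \gamma_s^W=\min\{R_s^Y/R_s^W:Y\in\mathcal W,\ Y\supsetneq W\},$$

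where $\min\emptyset=\infty$. We say that $W$ is *separated* along a subsequence if $\gamma_s^W\to\infty$ along it.

We have $R^{W+Y}=O(R^W+R^Y)$. So, along a subsequence, each $W$ has a largest $\widetilde W\in\mathcal W$ with $R^{\widetilde W}=O(R^W)$. This subspace contains $W$ and is separated, and it equals $W$ exactly when $W$ is separated. In particular, the separated subspaces form a chain.

We prove three statements for every subsequence $s_l$ along which $W$ is separated and $x^{s_l}\to x$. In them $\rho_l=R^W_{s_l}$.

**(a)** $h(x)\in W$.

**(b)** If $\lambda_i^{s_l}/\rho_l\to\infty$, then $u_i(x)=0$.

**(c)** Uniformly for $|t-s_l|\le\delta\rho_l$, we have $v^t-v^{s_l}=o(\rho_l)$ and $\min\{1,\lambda_i^t/\rho_l\}\,u_i(x^t)\to0$ for all $i\in I$.

The proof is by downward induction on $W$. In Lemmas 7–9 we assume that (a)–(c) hold for all members of $\mathcal W$ that strictly contain $W$.

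**Lemma 7** *Statement (a) holds for $W$. Consequently, $\gamma_s^W\not\to\infty$ if $W\ne W_0$.*

*Proof* We may assume that $W\ne W_0$. Let $Y$ be the next larger separated subspace, and in this proof put $\rho_l=R^Y_{s_l}$. Every $Y'\in\mathcal W$ with $R^{Y'}_{s_l}=o(\rho_l)$ is contained in $W$. Also $m_{s_l}=o(\rho_l)$.

Consider the windows $|t-s_l|\le\delta\rho_l$. By (a)–(c) for $Y$, every sequence in these windows is quiet in a regular frame of the second kind. All these frames have the same $E'=E_Y$ and the same $\zeta=\lim P_Yv^{s_l}/\rho_l$.

Let $F$ be the support of such a sequence. Then (6) and (c) give $P_{AV_F}v^{s_l}=o(\rho_l)$, so $AV_F\subset W$. Let $z$ and $z'$ be limits of $x^t$ along two such sequences with support $F$. By Lemma 6, they have the same value, and $u_i(z)=u_i(z')=0$ for $i\in F$. Rule R2 gives $z-z'\in V_F$, and so $h(z)-h(z')\in W$.

Thus, uniformly in the windows, $P_{W^\perp}h(x^t)$ approaches a finite set and its increments tend to zero. It therefore tends uniformly to $P_{W^\perp}h(x)$. By (3) and (c), its mean over the window tends to zero. This proves (a).

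If $\gamma_s^W\to\infty$, then (a) gives $h(\Omega)\subset W$, and hence $W=W_0$. □

**Lemma 8** *Statement (b) holds for $W$.*

*Proof* Let $\lambda_{i_0}^s/R_s^W\to\infty$ along the given subsequence. After thinning it, choose a second gauge $m_s'$ such that $\lambda_0^s=m_s'R_s^W$ is $o(\lambda_{i_0}^s)$ along it. Put $u_0=0$ and $J=I\cup\{0\}$. Since $\lambda_0^s/\lambda_0^{s-1}\to1$, the new index satisfies (3) in the limit. For $x,z\in E_W$, the terms of (4) that contain $f$ and $v^s$ are $o(\lambda_0^s)$.

For $U\subset I$ define

$$\pi_i^s=\frac{\lambda_i^s}{\sum_{j\in J\setminus U}\lambda_j^s}\quad(i\in J\setminus U),\qquad a_s=\langle\pi^s,u(x^s)\rangle,\qquad \kappa_s=\min\Big\{\gamma_s^W,\ \frac{\min_{i\in U}\lambda_i^s}{\sum_{j\in J\setminus U}\lambda_j^s}\Big\}.$$

We show by induction on $|U|$ that there is a number $a$, independent of $U$, with the following property.

**(P)** If $\kappa_s\to\infty$, $x^s\to x$ and $\pi^s\to\pi$ along a subsequence, then $u_i(x)=a$ for $i\in U\cup\operatorname{supp}\pi$.

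For $W\ne W_0$ we take $a=0$. For $W=W_0$, the number $a$ will be determined at the step $U=\emptyset$.

First let $U\ne\emptyset$, and consider a subsequence with $\gamma_s^W\to\infty$ and $\liminf\kappa_s>0$. The indices with $\lambda_i^s/\min_U\lambda^s\to\infty$ form a proper subset of $U$. Property (P) for this subset gives

$$u_i(x)=a\quad\text{whenever}\quad\lambda_i^s/\min_U\lambda^s\not\to0. \tag{10}$$

We next verify the hypothesis of Lemma 4. The ratios of consecutive $\kappa_s$ are controlled by (3). Along a subsequence, let $\kappa_s\to\infty$, $(x^{s-1},\pi^{s-1})\to(x',\pi')$ and $(x^s,\pi^s)\to(x,\pi)$. By (a), (10) and R1, the points $x'$ and $x$ minimize $\langle\pi',u\rangle$ and $\langle\pi,u\rangle$, respectively, over

$$X=\{z\in E_W:u_i(z)\le a,\ i\in U\}.$$

Define $b$ by $w(b)=\sum_i\pi_i'w(u_i(x))$. Then $\pi_i=\pi_i'w(u_i(x))/w(b)$, and

$$\langle\pi,u(x)\rangle-\langle\pi',u(x')\rangle\ge\langle\pi-\pi',u(x)\rangle=\sum_i\pi_i'\Big(\frac{w(u_i(x))}{w(b)}-1\Big)(u_i(x)-b)\ge0. \tag{11}$$

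If the left side vanishes, then $u_i(x)=b$ on $\operatorname{supp}\pi$. In that case $b=\min_X\max_{i\in\operatorname{supp}\pi}u_i$, which belongs to a finite set. So Lemma 4 applies.

If $U=\emptyset$ and $W=W_0$, then $\kappa_s=\infty$ for all $s$, and we define $a=\lim a_s$.

In every other case $\kappa_s\not\to\infty$. For $W\ne W_0$ this is Lemma 7. If $U\ne\emptyset$ and $\kappa_s\to\infty$, then (10) and R2 give $\Omega-\Omega\subset N(u_i)$ for $i\in U$, contrary to the definition of $I$.

Now let $\kappa_s$ stay in a compact subset of $(0,\infty)$ along a subsequence. If $\gamma_s^W\to\infty$, then $a_s\to a$ by (10). If $\gamma_s^W$ is bounded, then $\widetilde W\supsetneq W$ and $R_s^{\widetilde W}=o(\lambda_0^s)$, so (b) for $\widetilde W$ gives $a_s\to0=a$.

By Lemma 4, in all cases $a_s\to a$ whenever $\kappa_s\to\infty$. Hence the left side of (11) vanishes, which proves (P).

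Finally, apply (P) to the given subsequence with $U=\{i:\lambda_i^s/\lambda_0^s\to\infty\}$. Then $0\in\operatorname{supp}\pi$ and $i_0\in U$, so $u_{i_0}(x)=a=u_0(x)=0$. □

**Lemma 9** *Statement (c) holds for $W$.*

*Proof* *Step 1: the limit in slow time.* Assign to the iteration $t$ the slow time $\tau=(t-s_l)/\rho_l$, and consider the windows $|\tau|\le10\delta$. The subspace $W$ is separated along every sequence in these windows. By the Arzelà–Ascoli theorem, we may assume that

$$(m_t,P_Wv^t)/\rho_l\to Z(\tau)=(m,\zeta(\tau))$$

uniformly. Here $m$ is constant, $\zeta$ is Lipschitz, and $1/2\le|Z|\le3/2$. We claim that $|Z|$ is convex.

Each $\tau$ defines a frame of the second kind with $\varphi=\langle\zeta(\tau),h\rangle$. It is regular by (a) and (b). The values of its quiet sequences are among the numbers

$$\sigma_F(\tau)=\min\{\langle\zeta(\tau),h(z)\rangle:z\in X_F\cap K\},$$

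where $F$ ranges over the sets with $X_F\cap K\ne\emptyset$. These functions are Lipschitz. Choose $C$ so that every $\sigma_F(\tau)+C\tau$ is strictly increasing.

By part 2 of Lemma 6 and compactness, the windows contain sets $Q_l$ of iterations, with gaps $o(\rho_l)$, on which $r_l\to0$ uniformly. For $t\in Q_l$ put

$$B_l(t)=\langle\zeta(\tau),h(x^t)\rangle+C\tau .$$

All limit points of $(\tau,B_l(t))$ lie on the graphs of the functions $\sigma_F+C\tau$. By part 3 of Lemma 6, the increments of $B_l$ between consecutive members of $Q_l$ are at least $-o(1)$, uniformly.

It follows that $B_l$ is nondecreasing up to a uniform $o(1)$. Indeed, suppose that it descends across a fixed interval for infinitely many $l$. Choose more levels in this interval than there are graphs, and consider the first passage of each level during the descent. In the limit, two of these passages lie on the same graph, and the lower one does not occur earlier. This contradicts the strict monotonicity of that graph.

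By Helly's theorem, we may assume that $B_l$ converges to a nondecreasing function $b(\tau)+C\tau$ at its points of continuity. Let $\tau$ be an interior point of continuity. Any sequence whose slow time tends to $\tau$ lies between members of $Q_l$ with value $b(\tau)$. By Lemma 6, it is quiet with this value.

Let $H(\tau)$ be the set of limits of $h(x^t)$ along sequences whose slow time tends to $\tau$. The graph of $H$ is compact, so (3) gives $\zeta'(\tau)\in k\operatorname{conv}H(\tau)$ almost everywhere. For almost every $\tau$, the functions $b$, $\zeta$ and $\sigma_F$ are differentiable, and $b'=\sigma_F'$ whenever $b=\sigma_F$.

Fix such a $\tau$ and $y\in H(\tau)$. Then $y\in h(X_F\cap K)$ for some $F$ with $\langle\zeta(\tau),y\rangle=\sigma_F(\tau)=b(\tau)$. The function $\langle\zeta(\cdot),y\rangle$ majorizes $\sigma_F$ and touches it at $\tau$, so $b'(\tau)=\langle\zeta'(\tau),y\rangle$. Averaging over $y$, we obtain

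$$kb=\langle Z,Z'\rangle,\qquad kb'=|Z'|^2\quad\text{almost everywhere}. \tag{12}$$

The singular part of the derivative of $b$ is nonnegative. Hence, in the sense of distributions,

$$|Z|''\ge\frac{|Z'|^2-(|Z|')^2}{|Z|}\ge0 . \tag{13}$$

*Step 2: finitely many constant slopes.* Suppose that $|Z|$ is affine with slope $k\beta$ on an open interval. By (12) and (13), on this interval $b=\beta|Z|$ and $Z'=k\beta Z/|Z|$.

If $\beta\ne0$, then $m=0$, and $\xi=\zeta/|\zeta|$ is constant. Take $\tau$ as at the end of Step 1. Let $D$ be the convex hull of the union of the sets $h(X_F\cap K)$ with $\sigma_F(\tau)=b(\tau)$. Then

$$|\xi|=1,\qquad \beta\xi\in D,\qquad \beta=\min_{y\in D}\langle\xi,y\rangle. \tag{14}$$

Only finitely many sets $D$ can occur. For a fixed $D$, any two solutions of (14) satisfy

$$\beta\le\bar\beta\langle\xi,\bar\xi\rangle=\bar\beta\big(1-\tfrac12|\xi-\bar\xi|^2\big). \tag{15}$$

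By symmetry, $|\beta-\bar\beta|=O(|\xi-\bar\xi|^2)$. So $\beta$ is constant along $C^1$ arcs of solutions.

The solution set of (14) is globally subanalytic, because the data are analytic and $K$ is a compact ball. Every globally subanalytic set is a finite union of connected $C^1$ manifolds [18]. Hence the possible slopes $\beta$ form a finite set, which does not depend on the subsequence. Moreover, (15) shows that a positive $\beta$ determines $\xi$ for each $D$.

*Step 3: the slope is zero.* Put $T_0=1$ and

$$T_{j+1}=T_j+\big\lceil\delta R^W_{T_j}/2\big\rceil,\qquad a_j=\frac{R^W_{T_{j+1}}-R^W_{T_j}}{k(T_{j+1}-T_j)},\qquad \kappa_j=\gamma^W_{T_j}.$$

For $Y\supset W$ and large $j$, the quantity $R^Y$ changes by at most one twentieth of its value on $[T_j,T_{j+1}]$. Thus consecutive $\kappa_j$ differ by a bounded factor.

If $\kappa_j\to\infty$ along a subsequence, then the limits of $ka_{j-1}$ and $ka_j$ are slopes of adjacent chords of a convex function $|Z|$ from Step 1. They are equal only if $|Z|$ is affine on the union of the two intervals. By Step 2, Lemma 4 applies.

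Suppose that $W\ne W_0$. Then $\kappa_j\not\to\infty$ by Lemma 7. Along a subsequence with bounded $\kappa_j$, statement (c) for $\widetilde W$ gives $a_j\to0$. Hence $a_j\to\beta:=0$ whenever $\kappa_j\to\infty$. If instead $W=W_0$, then $a_j$ converges to some $\beta$, and $\beta\ge0$ because $R^W$ stays positive.

Return to the given subsequence. The intervals $[T_j,T_{j+1}]$ that meet $|\tau|\le2\delta$ have lengths between $\delta/4$ and $\delta$ in slow time. The corresponding chords of $|Z|$ all have slope $k\beta$. Therefore $|Z|$ is affine with this slope on $[-2\delta,2\delta]$.

Suppose that $\beta>0$, so that $W=W_0$. Then the preceding argument applies to every subsequence. By Step 2, $v^s/R_s^W$ has finitely many limit points. Its increments tend to zero, so it converges to a unit vector $\xi\in AV$. Step 1 at $\tau=0$ gives $\langle\xi,h(z)\rangle=\beta$ for all $z\in\Omega$. Thus $\xi\perp AV$, a contradiction.

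Hence $\beta=0$. On $(-2\delta,2\delta)$ the function $Z$ is constant and $b=0$, so all sequences with $|\tau|\le\delta$ are quiet. By (a) and (3), the component of $v^t$ orthogonal to $W$ also changes by $o(\rho_l)$ in these windows. This proves (c). □

The induction is complete, so (a)–(c) hold for every $W\in\mathcal W$ and every gauge. One further case remains.

**Lemma 10** *If $AV=\{0\}$ and $V\subset N(f)$, then $V=\{0\}$.*

*Proof* Suppose that $V\ne\{0\}$. Then $I\ne\emptyset$ by A2. We repeat the proof of (P) in Lemma 8 with $W=W_0=\{0\}$, $J=I$ and $U\subsetneq I$. For $W=W_0$, that proof used the index $0$ only to make the terms of (4) with $f$ and $v^s$ negligible, and these terms now vanish.

Along any subsequence, apply (P) with $U=\{i:\lambda_i^s/\min_I\lambda^s\to\infty\}$. We find that $u_i=a$ on $\Omega$ for all $i\in I$. So all terms of (4) are favorable for $x,z\in\Omega$. Rule R2 gives $V\subset N(u_i)$, contrary to the definition of $I$. □

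We can now prove the main result.

**Theorem 1** *Let A1 and A2 hold, and let $\psi\in\Psi$, $k>0$, $\lambda^0\in\mathbb R^p_{++}$ and $v^0\in\mathbb R^q$. If the primal sequence of the NRAL method (2) is bounded, then the problem has a unique lexicographic solution $x^\sharp$, and*

$$x^s\to x^\sharp,\qquad (\lambda_i^s)^{1/s}\to\psi'(kc_i(x^\sharp)),\qquad v^s/s\to-kg(x^\sharp).$$

*In particular, this holds for every NRAL sequence in the three cases of Lemma 2.*

*Proof* We first show that the frame of the first kind is regular. Let $x^s\to x$ along a subsequence. We may assume that each $\lambda_i^s$ and each $|P_Yv^s|$, $Y\in\mathcal W$, is either bounded or tends to infinity. Let $W$ be the largest member of $\mathcal W$ for which $P_Wv^s$ is bounded. Choose a gauge that is negligible against all the divergent quantities along a further subsequence.

Then $W$ is separated. Statements (a) and (b) give $h(x)\in W$, and $u_i(x)=0$ whenever $\lambda_i^s\to\infty$. Thus $\langle v^s,h(x)\rangle$ and $\lambda_i^su_i(x)$ are bounded along the further subsequence. Since the original subsequence was arbitrary, the frame is regular.

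By part 2 of Lemma 6, there is a quiet sequence $t_1<t_2<\dots$ that has a value. Part 3, applied to $t_l$ and $t_{l+1}$, shows that the whole sequence of iterations is quiet. Hence the projected map $h$ vanishes on $\Omega$, and so $AV=\{0\}$.

By part 1, two limit points with the same support $F$ minimize $f$ over the same convex set $X_F$. By Lemma 1, their difference lies in $N(f)$. Therefore $P_{N(f)^\perp}x^s$ has finitely many limit points. Its increments tend to zero, because consecutive iterations have the same support. So it converges, and $V\subset N(f)$.

Lemma 10 now gives $V=\{0\}$. Thus $x^s$ converges, and Lemma 3 completes the proof. □

*Remark 1* Theorem 1 fails for $C^\infty$ data. Let $\phi$ be a convex $C^\infty$ function on $\mathbb R$ that is positive for $t<0$ and zero for $t\ge0$. Let $u$ be a convex supercoercive $C^\infty$ function on $\mathbb R^2$ that equals

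$$x_1^2/(1+x_2)+\phi(x_2)$$

near the origin. To obtain one, cut this expression off between $|x|=1/4$ and $|x|=1/2$. Then add a large multiple of a smooth convex supercoercive function that vanishes for $|x|\le1/8$ and has a positive definite Hessian elsewhere.

Take $f=x_2+|x|^2$, $c=-u$ and $g=x_1-1$. The lexicographic solution is the origin. The primal sequence is bounded, since the proof of Lemma 2 does not use analyticity. Suppose that $x^s\to0$. Then $v^s\sim ks$, and the optimality conditions give

$$\lambda^sx_1^s\sim ks/2,\qquad \frac{\lambda^s(x_1^s)^2}{(1+x_2^s)^2}+\lambda^s|\phi'(x_2^s)|=1+2x_2^s .$$

Together these imply $\liminf\lambda^s/s^2>0$. Since $\phi(t)\le|t\phi'(t)|$, the second relation also gives $\lambda^su(x^s)=O(1)$. Then $\lambda^s-\lambda^{s-1}=O(1)$ by (3), which is a contradiction.

## 6 Concluding remarks

Under the assumptions of Theorem 1, the order of priorities reflects the growth of the weights in the Lagrangian. They grow exponentially for violated inequalities and linearly for violated equations. The weight of the objective is constant, and the weights of strictly satisfied inequalities decay exponentially. The transformation and the scaling parameter affect these rates but not the primal limit.

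The way a constraint is written does affect the limit. For the constraints $x\ge1$ and $x=0$ with $f=x^2$, the method converges to $1$. If the equation is entered as two inequalities, it converges to $1/2$. Thus the NRAL method treats equations as softer than inequalities, which should be kept in mind when a model may be inconsistent.

Outside the cases of Lemma 2 we have assumed that the primal sequence is bounded. We do not know whether the existence of a lexicographic solution is enough for this. Our analysis also requires exact minimization and a fixed $k$. Whether the exterior-point method of [9], with one Newton step per update and a variable scaling parameter, selects the same point remains open.
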